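\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Penalties with Polynomially Many Low-Dimensional Terms
Miss the Best-Subset Rate on Some Designs,\\
Even for Two Clusters of Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast prediction rates for the square-root clustered Lasso and its relatives involve a compatibility constant of the design, while best subset selection attains the rate $\sigma^2s\log p/n$ on every design. We prove that this difference cannot be removed by any penalty that has a linear or second-order cone representation of polynomial size, even one built for the design at hand.

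Fix $\eta\in(0,1/10]$ and an integer $Q\ge2$. For all large $s$ we construct a normalized design, with $n$ and $p$ polynomial in $s$, and a random $s$-sparse coefficient vector whose nonzero entries share one value $b\ge2\sigma n$. Consider any penalty that is a sum of at most $p^Q$ convex terms, each depending on at most $d\le s$ linear forms in the coefficients and in auxiliary variables. Under Gaussian noise, the corresponding least-squares or square-root estimator has prediction error at least $\sigma^2s^{\log_2e-\eta}/(dn)$ with high probability, where $\log_2e=1.442\ldots$. The penalty may not depend on the response, but its overall multiplier may be chosen by an oracle. For a correlated Gaussian design, the same penalties need more than $s^{\log_2e-\eta}/d$ noiseless observations if they are chosen before the sample is drawn. No complexity assumption is used.
\end{abstract}

\section{Introduction}\label{intro}

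Consider the linear model
\begin{equation}\label{model}
y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation}
where the columns of $X\in\R^{n\times p}$ have Euclidean norm $\sqrt n$, the noise level $\sigma$ is unknown, and $\beta^0$ has at most $s$ nonzero entries. When these entries also take few distinct values, Wang, Xiao and Shi \cite{WXS} propose the square-root clustered Lasso (SRCL),
\begin{equation}\label{srcl}
\min_{\beta\in\R^p}\Big\{\frac1{\sqrt n}\|y-X\beta\|_2+\lambda\Big(\|\beta\|_1+\rho\sum_{i<j}|\beta_i-\beta_j|\Big)\Big\}.
\end{equation}
It joins the penalty of She \cite{She} to the loss of Belloni, Chernozhukov and Wang \cite{BCW}. Using weak decomposability \cite{vdG,SvdG}, they bound the prediction error $\|X(\widehat\beta-\beta^0)\|_2^2/n$ by a multiple of $\sigma^2\lambda^2s/\kappa^2$, where $\kappa$ is a compatibility constant adapted to the penalty.

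Combinatorial estimators need no such constant. Least squares over $s$-sparse vectors has prediction error $O(\sigma^2s\log p/n)$ on every design, without knowledge of $\sigma$ \cite{RWY}. An estimator with exact sparsity and fusion penalties attains the same rate \cite{BBRM}. Since $\kappa$ depends on the penalty as well as on $X$, one may hope to close the gap by changing the penalty. One could reweight the pairs in \eqref{srcl}, penalize other contrasts, or add auxiliary variables, all with full knowledge of $X$. This leads to the question studied here:
\begin{quote}
Does every design admit a convex penalty, made like that of \eqref{srcl} from polynomially many simple terms, which attains the rate $\sigma^2s\log p/n$?
\end{quote}

Earlier negative results are of two kinds. The first kind concerns particular families of penalties. The Lasso can fail on correlated designs \cite{CP,Bellec}. Coordinate-separable penalties have local minima with a slow rate \cite{ZWJ17}. For Gaussian designs, penalties $\|D\beta\|_1$ can fail although $D$ is adapted to the covariance \cite{KKMR21,KKMR22}. These results give larger gaps than ours, but they do not cover auxiliary variables. That omission matters, because enlarging the dictionary provably repairs the Lasso on a class of ill-conditioned designs \cite{KKMR23}. The second kind concerns general polynomial-time algorithms and rests on unproved hardness assumptions \cite{ZWJ14,GVV,BDT,KKMR24}.

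We answer the question in the negative, unconditionally. Say that a penalty has size $(M,d)$ if it is a sum of $M$ convex functions, each of at most $d$ linear forms in $\beta$ and in any number of auxiliary variables. Linear programs need only $d=1$, and second-order cone programs need only $d=3$. Fix $\eta\in(0,1/10]$ and an integer $Q\ge2$. For all large $s$, Theorem~\ref{main} gives a design with $n$ and $p$ polynomial in $s$ on which every penalty of size $(p^Q,d)$, with $d\le s$, satisfies
\begin{equation}\label{headline}
\frac1n\|X(\widehat\beta-\beta^0)\|_2^2\ >\ \frac{\sigma^2s^{\log_2e-\eta}}{dn}
\end{equation}
with probability at least $1-2p^{-Q}$. Here $\beta^0$ is random and has only two clusters, with values $0$ and $b\ge2\sigma n$. The penalty may depend on $X$, $\sigma$ and the law of $\beta^0$. Its overall multiplier may also depend on $y$ and on $\beta^0$ itself. For bounded $d$, the right side of \eqref{headline} exceeds the best-subset rate by a positive power of $p$. Theorem~\ref{gauss} gives the corresponding sample-size bound for a Gaussian design.

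The proof has two parts. The first shows that a penalty of small size cannot denoise a random signal that is almost uncorrelated with every fixed direction, in the sense of a high moment. It uses the slack factorization of Yannakakis \cite{Yan}, in the conic form of \cite{GPT}. Moment inequalities were applied to such factorizations by Fawzi \cite{Fawzi} and by Song and Parrilo \cite{SP}, who study approximations of the semidefinite cone. The link between relaxations and denoising risk appears in \cite{CJ}. The moment condition is a probabilistic counterpart of the covering condition for dictionaries in \cite{KKMR23}.

The second part constructs \emph{sparse} signals with this property. In a well-conditioned design, an $s$-sparse signal has squared correlation of order at least $1/s$ with some column, so cancellation is needed. We obtain it from inclusion--exclusion, as in fast subset convolution \cite{BHKK}. A sum over the balanced partitions of a $k$-element set can be written with only $2^k$ product terms. Yet, when there are many blocks, its squared correlation with any product is at most about $e^{-k}$. The exponent $\log_2e$ compares these two numbers.

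Section~\ref{prelim} defines the penalties and collects two moment inequalities. Section~\ref{obstruction} proves the general obstruction. Section~\ref{construction} constructs the design. Section~\ref{bounds} derives the finite-sample lower bounds, and Section~\ref{conclusion} discusses their limits.

\medskip\noindent\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_S$ for the indicator vector of $S$. Logarithms are natural unless a base is shown, and $\xi:=\log_2e$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. For a random variable $Y$, we put $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. A tensor $\Theta$ of order $r$ is identified with an $r$-linear form. Its Frobenius norm is $\|\Theta\|_F$, and $\|\Theta\|_{\op}$ is the maximum of $|\Theta(x^1,\dots,x^r)|$ over unit vectors.

\section{Preliminaries}\label{prelim}

\subsection{Penalties Built from Low-Dimensional Convex Terms}

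We write $w=(\beta,\alpha)$, where $\alpha$ is a vector of auxiliary variables of any finite length.

\begin{definition}[Size of a penalty]
A function $F$ has \emph{size $(M,d)$} if
\[
F(w)=\sum_{j=1}^M\phi_j(L_jw),
\]
where each $L_j$ is a linear map into $\R^d$ and each $\phi_j:\R^d\to(-\infty,+\infty]$ is proper, closed and convex.
\end{definition}

Zero terms are allowed, so $M$ and $d$ are upper bounds. Nothing is assumed about the magnitude of the entries of $L_j$, or about the cost of finding $L_j$ and $\phi_j$. Constraints are included through indicator functions.

The penalty in \eqref{srcl} has size $(p(p+1)/2,1)$, and this remains true with arbitrary nonnegative weights on its terms. A linear program with $M$ constraints gives size $(M+1,1)$. This covers the fused, generalized and preconditioned Lasso, OSCAR, SLOPE, and the Lasso on an enlarged dictionary. A second-order cone in $\R^k$ can be described by at most $k$ three-dimensional cones. Hence group norms and quadratic penalties are covered with $d=3$, as are exponential and power cones.

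The next definition treats all tuning rules at once.

\begin{definition}[Fit]
A point $\widehat w=(\widehat\beta,\widehat\alpha)$ is an \emph{$F$-fit} of $y$ if $F(\widehat w)<\infty$ and
\[
\|y-X\widehat\beta\|_2\le\|y-X\beta\|_2\qquad\text{for all }w=(\beta,\alpha)\text{ with }F(w)\le F(\widehat w).
\]
\end{definition}

For every $\lambda>0$, a minimizer of $\|y-X\beta\|_2/\sqrt n+\lambda F(w)$ with finite value is an $F$-fit. The same holds for the squared loss, and for least squares under a constraint $F(w)\le\tau$. Sublevel sets of $F$ are convex, so every $F$-fit satisfies
\begin{equation}\label{vi}
\ip{y-X\widehat\beta}{X\beta-X\widehat\beta}\le0\qquad\text{whenever }F(w)\le F(\widehat w).
\end{equation}

\subsection{Moment Inequalities for Random Tensors}

For $q\ge2$ and a random vector $z$, define
\[
\omega_q(z):=\sup_{\|\theta\|_2=1}\|\ip\theta z\|_{L^q}.
\]

\begin{lemma}\label{basic}
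Let $q\ge2$.
\begin{itemize}
\item[(i)] Conditioning on an event of probability $\pi>0$ multiplies $\omega_q(z)$ by at most $\pi^{-1/q}$.
\item[(ii)] For every matrix $A$, we have $\big\|\,\|Az\|_2\big\|_{L^q}\le\omega_q(z)\|A\|_F$.
\item[(iii)] If $z$ and $z'$ are independent, then $\omega_q(z\otimes z')\le\omega_q(z)\omega_q(z')$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because the conditional law has density at most $1/\pi$. For (ii), apply the triangle inequality in $L^{q/2}$ to $\|Az\|_2^2=\sum_i\ip{A_i}z^2$, where $A_i$ are the rows of $A$. For (iii), write a linear form in $z\otimes z'$ as $\ip{z'}{Az}$. Integrating over $z'$ bounds its $q$th absolute moment by $\omega_q(z')^q\,\E\|Az\|_2^q$, and (ii) applies.
\end{proof}

Part (iii) is the usual tensorization step in proofs of hypercontractivity. The next lemma is a weak form, for random signs, of the moment bound of Lata{\l}a \cite{Latala}.

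\begin{lemma}\label{chaos}
Let $\Theta$ be a tensor of order $r$, and let $u^1,\dots,u^r$ be independent vectors of independent uniform signs. For $q\ge2$,
\[
\|\Theta(u^1,\dots,u^r)\|_{L^q}\le(4q)^{r/2}\big(\|\Theta\|_{\op}+q^{-1/2}\|\Theta\|_F\big).
\]
\end{lemma}

\begin{proof}
A convex $L$-Lipschitz function $f$ of independent signs satisfies $\PP(f\ge\E f+t)\le e^{-t^2/(8L^2)}$; see \cite[Theorem 6.10]{BLM}. Integrating this bound gives $\|(f-\E f)_+\|_{L^q}\le2L\sqrt q$.

Let $\Theta_l=\Theta(\cdot,\dots,\cdot,u^{l+1},\dots,u^r)$, a tensor of order $l$, and let $Y_l=\|\Theta_l\|_{\op}$. Thus $Y_0=|\Theta(u^1,\dots,u^r)|$ and $Y_r=\|\Theta\|_{\op}$. Fix $l<r$ and condition on $u^{l+2},\dots,u^r$. Then $Y_l$ is a convex function of $u^{l+1}$ with Lipschitz constant $Y_{l+1}$. Since $Y_l\le\|\Theta_l\|_F$, its conditional mean is at most $\|\Theta_{l+1}\|_F$.

Khintchine's inequality gives $\omega_q(u^i)\le\sqrt q$. By Lemma~\ref{basic}, the $L^q$ norm of $\|\Theta_{l+1}\|_F$ is therefore at most $q^{(r-l-1)/2}\|\Theta\|_F$. Hence
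\[
\|Y_l\|_{L^q}\le q^{(r-l-1)/2}\|\Theta\|_F+2\sqrt q\,\|Y_{l+1}\|_{L^q}.
\]
Iterating from $l=0$ to $l=r-1$ proves the claim.
\end{proof}

\section{An Obstruction That Holds for Every Tuning Parameter}\label{obstruction}

In this section $z$ is a random unit vector in $\R^n$ with finite support. We fix $q\ge2$ and a penalty $F$ of size $(M,d)$ with $M\ge2$, and put
\begin{equation}\label{Lambda}
\Gamma:=\sqrt{d+2}+4\sqrt{\log M},\qquad
\Lambda:=\frac1{\Gamma\,\omega_q(z)\,(M+1)^{2/q}}.
\end{equation}
Lemma~\ref{basic}(ii) with $A=I_n$ gives $\omega_q(z)\ge n^{-1/2}$, so $\Lambda\le\sqrt n$. We show that $F$-fits have error of order at least $\sigma\Lambda$.

\subsection{Valid Inequalities for Sublevel Sets}

Let $L_0$ be a linear map into $\R^n$, let $\tau\in\R$, and set
\[
K:=\{L_0w:F(w)\le\tau\}.
\]
The following version of the slack factorization \cite{Yan,GPT} needs no constraint qualification.

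\begin{lemma}\label{factor}
Let $G$ be a finite set, and let $x_\zeta\in K$ for each $\zeta\in G$. There are linear spaces $\mathcal V_0,\dots,\mathcal V_M$ of functions on $G$, each containing the constants and of dimension at most $d+2$, with the following property. Whenever $\ip cx\le h$ for all $x\in K$, there are nonnegative functions $D_j\in\mathcal V_j$ such that
\[
h-\ip c{x_\zeta}=\sum_{j=0}^MD_j(\zeta)\qquad\text{for all }\zeta\in G.
\]
\end{lemma}

\begin{proof}
We may assume that $G$ is nonempty. Choose $w_\zeta$ with $L_0w_\zeta=x_\zeta$ and $F(w_\zeta)\le\tau$. For $j\in[M]$ put
\[
b_j(\zeta):=\big(L_jw_\zeta,\ \phi_j(L_jw_\zeta)\big)\in\R^{d+1}.
\]
Let $\mathcal V_j$ be spanned by the constants and the coordinates of $b_j$. Let $\mathcal V_0$ be spanned by the constants and $\zeta\mapsto F(w_\zeta)$. These spaces do not depend on $(c,h)$.

The polytope $C_j:=\operatorname{conv}\{b_j(\zeta):\zeta\in G\}$ lies in the epigraph of $\phi_j$. Hence $L_0w\in K$ for every point $(w,t)$ of the nonempty polyhedron
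\[
\Big\{(w,t):\ (L_jw,t_j)\in C_j\text{ for all }j\in[M],\quad \sum_jt_j\le\tau\Big\}.
\]
The inequality $\ip c{L_0w}\le h$ is thus valid on this polyhedron. The affine form of Farkas' lemma yields an identity
\[
h-\ip c{L_0w}=\mu_0+\mu_1\Big(\tau-\sum_jt_j\Big)+\sum_j\ell_j(L_jw,t_j),
\]
where $\mu_0,\mu_1\ge0$ and each $\ell_j$ is affine and nonnegative on $C_j$. Evaluate it at $w=w_\zeta$ and $t_j=\phi_j(L_jw_\zeta)$. The functions $D_0(\zeta)=\mu_0+\mu_1(\tau-F(w_\zeta))$ and $D_j=\ell_j\circ b_j$ have the required properties.
\end{proof}

We deduce that if $K$ comes close to even a small fraction of the signals, then it extends far in every direction near a typical noise vector.

\begin{proposition}\label{wide}
Assume $\Lambda\ge100\sqrt{\log M}$. Suppose that, with probability at least $1/M$, there is $x\in K$ with $\|x-z\|_2\le1/(75\sqrt n)$. Then $g\sim N(0,I_n)$ satisfies, with probability at least $1-(M+3)M^{-8}$, both $\|g\|_2\le2\sqrt n$ and
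\begin{equation}\label{widthbound}
\sup_{x\in K}\ip cx>\frac\Lambda5\qquad\text{for all }c\text{ with }\|c-g\|_2\le\frac\Lambda{25}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ be the set of support points $z$ for which such an $x=x_z$ exists. In this proof, $\E$ and the $L^q$ norms refer to the law of $z$ conditioned on $G$, with $g$ held fixed. Let $\omega$ be the value of $\omega_q$ for this law. Lemma~\ref{basic}(i) and \eqref{Lambda} give
\begin{equation}\label{omegabound}
\Gamma\,\omega\,(M+1)^{1/q}\le1/\Lambda.
\end{equation}
Take the spaces $\mathcal V_j$ from Lemma~\ref{factor}, and put
\[
U_j:=\{\E[\varphi(z)z]:\varphi\in\mathcal V_j\}\subseteq\R^n.
\]
These subspaces are nonrandom and have dimension at most $d+2$.

First we specify the event for $g$. Put $V:=\|\ip gz\|_{L^2}$, and require
\begin{equation}\label{good}
\|g\|_2\le2\sqrt n,\qquad \max_{0\le j\le M}\|\Pi_{U_j}g\|_2\le\Gamma,\qquad V^2\ge\tfrac12.
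\end{equation}
By Gaussian concentration, the first condition fails with probability at most $e^{-n/2}\le e^{-\Lambda^2/2}\le M^{-8}$. The second fails with probability at most $(M+1)M^{-8}$.

For the third condition, write $V^2=g^\top\Sigma_0g$ with $\Sigma_0=\E zz^\top$. This matrix has trace one and largest eigenvalue at most $\omega^2\le\Lambda^{-2}$, so $\|\Sigma_0\|_F\le1/\Lambda$. The Laurent--Massart inequality \cite{LM} states that
\[
\PP\big(g^\top\Sigma_0g\le1-2\|\Sigma_0\|_F\sqrt x\big)\le e^{-x}.
\]
With $x=\Lambda^2/16$, the third condition fails with probability at most $M^{-8}$.

Next, fix $g$ satisfying \eqref{good}. Suppose that some $c$ with $\|c-g\|_2\le\Lambda/25$ satisfies $\ip cx\le h:=\Lambda/5$ on $K$. Let $D(z):=h-\ip c{x_z}$, and write $D=\sum_jD_j$ as in Lemma~\ref{factor}. Let $q'=q/(q-1)\in(1,2]$. For $\varphi\in\mathcal V_j$, the vector $\E[\varphi z]$ lies in $U_j$. H\"older's inequality therefore gives
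\begin{equation}\label{holder}
|\E[\varphi\ip gz]|=|\E[\varphi\ip{\Pi_{U_j}g}z]|\le\Gamma\omega\|\varphi\|_{L^{q'}}.
\end{equation}
The functions $D_j$ are nonnegative, so $\sum_jD_j^{q'}\le D^{q'}$. Thus
\[
\sum_{j=0}^M\|D_j\|_{L^{q'}}\le(M+1)^{1/q}\Big(\sum_j\E D_j^{q'}\Big)^{1/q'}\le(M+1)^{1/q}\|D\|_{L^2}.
\]
Apply \eqref{holder} to each $D_j$ and to $\varphi=1$. By \eqref{omegabound},
\begin{equation}\label{twobounds}
|\E[D\ip gz]|\le\frac{\|D\|_{L^2}}\Lambda,\qquad |\E\ip gz|\le\frac1\Lambda.
\end{equation}

Finally, write $D=h-\ip gz+\Delta$, where $\Delta=\ip{g-c}z+\ip c{z-x_z}$. Since $\|c\|_2\le3\sqrt n$,
\[
\|\Delta\|_{L^2}\le\frac{\omega\Lambda}{25}+\frac{3\sqrt n}{75\sqrt n}\le0.08.
\]
Multiply the identity $\ip gz=h-D+\Delta$ by $\ip gz$ and take expectations. By \eqref{twobounds},
\[
V^2\le\frac h\Lambda+\frac{h+V+0.08}\Lambda+0.08\,V.
\]
As $h=\Lambda/5$ and $\Lambda\ge80$, this gives $V^2-0.1V\le0.401$. But $V^2\ge1/2$ implies $V^2-0.1V>0.42$. This contradiction proves \eqref{widthbound}.
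\end{proof}

\subsection{The Error of an Arbitrarily Tuned Fit}

\begin{theorem}\label{general}
Assume $\Lambda\ge100\sqrt{\log M}$, and fix $X\in\R^{n\times p}$ and $R\ge3n$. Let $y=\sigma(Rz+\epsilon)$, where $\epsilon\sim N(0,I_n)$ is independent of $z$. For every random point $\widehat w=(\widehat\beta,\widehat\alpha)$, which may depend on both $z$ and $\epsilon$,
\[
\PP\Big(\widehat w\text{ is an $F$-fit of }y\ \text{ and }\ \|X\widehat\beta-\sigma Rz\|_2\le\frac{\sigma\Lambda}{25}\Big)\le\frac2M.
\]
\end{theorem}

\begin{proof}
Call this event $\mathcal E$, and suppose that $\PP(\mathcal E)>2/M$. Let $\tau$ be a median of $F(\widehat w)$ given $\mathcal E$. Then the events
\[
\mathcal E_-:=\mathcal E\cap\{F(\widehat w)\le\tau\},\qquad
\mathcal E_+:=\mathcal E\cap\{F(\widehat w)\ge\tau\}
\]
both have probability greater than $1/M$. Put
\[
K:=\{X\beta/(\sigma R):F(w)\le\tau\},\qquad \delta:=X\widehat\beta/\sigma-Rz.
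\]
On $\mathcal E_-$, the point $z+\delta/R$ belongs to $K$, and $\|\delta\|_2/R\le1/(75\sqrt n)$. Proposition~\ref{wide} therefore applies to the nonrandom set $K$, and we use it with $g=\epsilon$.

The variable $\ip\epsilon z$ is standard normal, so it exceeds $\Lambda/25\ge4\sqrt{\log M}$ with probability at most $M^{-8}$. Since $(M+4)M^{-8}<1/M$, there is an outcome in $\mathcal E_+$ at which $\ip\epsilon z\le\Lambda/25$ and the conclusion of Proposition~\ref{wide} holds.

At this outcome let $c:=(y-X\widehat\beta)/\sigma=\epsilon-\delta$. Then $\|c-\epsilon\|_2\le\Lambda/25$ and $\|c\|_2\le3\sqrt n\le R$. Because $F(\widehat w)\ge\tau$, inequality \eqref{vi} shows that every $x\in K$ satisfies
\[
\ip cx\le\ip c{z+\delta/R}\le\ip\epsilon z+\|\delta\|_2+\frac{\|c\|_2\|\delta\|_2}R\le\frac{3\Lambda}{25}.
\]
This contradicts \eqref{widthbound}.
\end{proof}

\section{Construction of the Design}\label{construction}

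To apply Theorem~\ref{general}, we need $s$-sparse signals with $\omega_q(z)^2$ much smaller than $1/s$, at a moment $q$ large enough to control $(M+1)^{2/q}$.

\subsection{The Partition Tensor}

Fix $r\ge2$ and a positive multiple $k$ of $r$. Let $\mathcal I$ be the family of subsets of $[k]$ of cardinality $k/r$. Define a tensor $H$ of order $r$, indexed by $\mathcal I^r$, by
\[
H_{I_1,\dots,I_r}:=\begin{cases}1,&I_1\cup\dots\cup I_r=[k],\\0,&\text{otherwise.}\end{cases}
\]
The sets in a nonzero entry are necessarily disjoint. The number $B$ of nonzero entries is the largest multinomial coefficient with $r$ parts, so
\begin{equation}\label{B}
r^k(k+1)^{-r}\le B=\|H\|_F^2\le r^k,\qquad B\ge2.
\end{equation}
Put $\gamma_r:=(r/(r-1))^{r-1}$, which increases to $e$ as $r\to\infty$.

For tensors $\Theta$ and $\Theta'$ of order $r$, let $\Theta\boxtimes\Theta'$ be the tensor of order $r$ whose entry at $((i_1,j_1),\dots,(i_r,j_r))$ is $\Theta_{i_1,\dots,i_r}\Theta'_{j_1,\dots,j_r}$. The ingredients of the next lemma are known from the study of entanglement \cite{WG,ZCH}.

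\begin{lemma}\label{opnorm}
If $\Theta$ has nonnegative entries, then $\|\Theta\boxtimes\Theta'\|_{\op}\le\|\Theta\|_{\op}\|\Theta'\|_{\op}$. Moreover, $\|H\|_{\op}^2\le(r/\gamma_r)^k$.
\end{lemma}

\begin{proof}
Split unit vectors $x^1,\dots,x^r$ into blocks $x^l_i$ according to their first index. Then
\begin{align*}
|(\Theta\boxtimes\Theta')(x^1,\dots,x^r)|
&\le\sum_{i_1,\dots,i_r}\Theta_{i_1,\dots,i_r}|\Theta'(x^1_{i_1},\dots,x^r_{i_r})|\\
&\le\|\Theta'\|_{\op}\sum_{i_1,\dots,i_r}\Theta_{i_1,\dots,i_r}\prod_l\|x^l_{i_l}\|_2
\le\|\Theta'\|_{\op}\|\Theta\|_{\op}.
\end{align*}

Let $W$ be the tensor indexed by $\{0,1\}^r$ whose entry is one if exactly one index equals $1$, and zero otherwise. By Banach's theorem \cite{Banach}, a symmetric multilinear form on a Euclidean space attains its norm at equal arguments. Hence
\[
\|W\|_{\op}=\max_{0\le x\le1}rx(1-x^2)^{(r-1)/2}=\sqrt{r/\gamma_r}.
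\]
The tensor $W^{\boxtimes k}$ is the indicator that $r$ subsets of $[k]$ cover each element exactly once. Thus $H$ is a subtensor of it, and $\|H\|_{\op}\le\|W\|_{\op}^k$.
\end{proof}

We now substitute random sign vectors into $H$.

\begin{lemma}\label{block}
Let $Q\ge1$, $m=4^k$ and $q=3Qkrm$. There are a family of vectors $(\psi_\ell)_{\ell\in\mathcal D}$ in $\R^{m^r}$, a number $\nu>0$, and a random subset $\mathcal S\subseteq\mathcal D$ with $|\mathcal S|=2^k$, such that $Z=\sum_{\ell\in\mathcal S}\psi_\ell$ always satisfies $\|Z\|_2^2=\nu$, and
\[
4|\mathcal D|\le e^{3krm},\qquad
\max_\ell\|\psi_\ell\|_2\le2^{kr}\sqrt\nu,\qquad
\frac{\omega_q(Z)^2}\nu\le8e^2\big(12Qkr(k+1)\big)^r\gamma_r^{-k}.
\]
\end{lemma}

\begin{proof}
For $l\in[r]$ and $I\in\mathcal I$, let $u^l_I$ be independent and uniform on $\{-1,1\}^m$. Define
\[
Z:=\sum_{I_1,\dots,I_r}H_{I_1,\dots,I_r}\,u^1_{I_1}\otimes\dots\otimes u^r_{I_r}.
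\]
We condition on the value of $\|Z\|_2$ in the last step.

First, $Z$ has a short representation. For $U\subseteq[k]$, the sum $\sum_{U\subseteq J\subseteq[k]}(-1)^{k-|J|}$ is one if $U=[k]$ and zero otherwise. Taking $U=I_1\cup\dots\cup I_r$ gives
\begin{equation}\label{ie}
Z=\sum_{J\subseteq[k]}(-1)^{k-|J|}\bigotimes_{l=1}^r\Big(\sum_{I\in\mathcal I,\ I\subseteq J}u^l_I\Big).
\end{equation}
Each inner sum is an integer vector with entries in $[-2^k,2^k]$. Let $\mathcal D$ consist of all tuples $\ell=(J,v^1,\dots,v^r)$, where $J\subseteq[k]$ and each $v^l\in\mathbb Z^m$ has entries in this range. Put $\psi_\ell=v^1\otimes\dots\otimes v^r$. After the sign is absorbed into $v^1$, formula \eqref{ie} selects one index $\ell$ for each $J$. These indices form $\mathcal S$. We have
\[
4|\mathcal D|=2^{k+2}(2^{k+1}+1)^{rm}\le e^{3krm},\qquad \|\psi_\ell\|_2\le2^{kr}m^{r/2}.
\]

Second, we bound the moments. Let $\theta\in\R^{m^r}$ be a unit vector, viewed as a tensor of order $r$. Then
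\[
\ip\theta Z=(H\boxtimes\theta)(u^1,\dots,u^r),\qquad u^l=(u^l_I)_{I\in\mathcal I}.
\]
Lemma~\ref{opnorm} gives $\|H\boxtimes\theta\|_{\op}^2\le(r/\gamma_r)^k$. Since $q\ge4^k\ge\gamma_r^k$, we also have $\|H\boxtimes\theta\|_F^2/q=B/q\le(r/\gamma_r)^k$. By Lemma~\ref{chaos},
\begin{equation}\label{uncond}
\omega_q(Z)^2\le4(4q)^r(r/\gamma_r)^k.
\end{equation}

Third, we fix the norm. The variable $\|Z\|_2^2$ is an integer, has mean $Bm^r$, and is at most $B^2m^r$. It is therefore at least $Bm^r/2$ with probability at least $1/(2B)$. Hence some integer $\nu\ge Bm^r/2\ge m^r$ satisfies
\[
\PP(\|Z\|_2^2=\nu)\ge\frac1{2B^3m^r}\ge e^{-q}.
\]
Condition on this event. By Lemma~\ref{basic}(i), the bound \eqref{uncond} increases by a factor of at most $e^2$. Dividing by $\nu$ and using \eqref{B}, we obtain
\[
\frac{\omega_q(Z)^2}{\nu}\le8e^2\Big(\frac{4q(k+1)}m\Big)^r\gamma_r^{-k},
\]
which is the stated bound. The bound on $\|\psi_\ell\|_2$ follows from $\nu\ge m^r$.
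\end{proof}

\subsection{Tensor Powers and Normalization of the Columns}

The dictionary of Lemma~\ref{block} is so large that its logarithm outweighs the gain $(\gamma_r/2)^k$. A tensor power removes this difficulty: the gain is raised to the power $t$, while the logarithm is only multiplied by $t$.

\begin{proposition}\label{design}
For every $\eta\in(0,1/10]$ there is $a=a(\eta)$ with the following property. For all integers $Q\ge2$ and $s\ge Q^a$, there are a matrix $X\in\R^{n\times p}$, a random set $S\subseteq[p]$ with $|S|\le s$, and a number $q\ge2$, such that:
\begin{itemize}
\item[(i)] all columns of $X$ have norm $\sqrt n$, and $n\le s^a$, $p\le s^{Q^a}$ and $Q\log p\le s^{\eta/4}$;
\item[(ii)] $X\mathbf 1_S=R_0z$, where $z$ is a random unit vector and $R_0\ge2$ is nonrandom;
\item[(iii)] for $M=p^Q$ and $1\le d\le s$, the quantity $\Lambda$ of \eqref{Lambda} satisfies
\[
\Lambda^2\ge\max\big\{2000\,s^{\xi-\eta}/d,\ 10^6\log M\big\}.
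\]
\end{itemize}
\end{proposition}

\begin{proof}
Choose $r=r(\eta)$ with $\gamma_r\ge2^{\xi-\eta/4}$. Let $k$ be the least positive multiple of $r$ such that
\begin{equation}\label{choicek}
8e^6\big(12Qkr(k+1)\big)^r\le2^{\eta k/4}.
\end{equation}
Since $Q\ge2$, we have $2^k\le Q^{a_1}$ for some $a_1=a_1(\eta)$. Let $t$ be the largest integer with $2\cdot2^{kt}\le s$. If $a\ge a_1+1$, then $t\ge1$ and $2^{kt}\ge s/(2Q^{a_1})$. Take $m$, $q$, $\nu$ and $\mathcal D$ from Lemma~\ref{block}, together with independent copies $(\mathcal S_i,Z_i)$, $i\in[t]$, of $(\mathcal S,Z)$.

For $\ell=(\ell_1,\dots,\ell_t)\in\mathcal D^t$, put $\Psi_\ell=\psi_{\ell_1}\otimes\dots\otimes\psi_{\ell_t}$. Let $n=m^{rt}+1$. Since $2^{krt}\le\sqrt n$, we have $\|\Psi_\ell\|_2^2\le n\nu^t$. Give $X$ the $p=2|\mathcal D|^t$ columns
\[
X_{\ell,\pm}:=\Big(\nu^{-t/2}\Psi_\ell,\ \pm\sqrt{n-\nu^{-t}\|\Psi_\ell\|_2^2}\Big)\in\R^n,
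\]
each of which has norm $\sqrt n$. Let $S=\mathcal S_1\times\dots\times\mathcal S_t\times\{+,-\}$, so that $|S|=2\cdot2^{kt}\le s$. The last coordinates cancel in pairs, and thus
\[
X\mathbf 1_S=2z,\qquad z:=\big(\nu^{-t/2}Z_1\otimes\dots\otimes Z_t,\ 0\big).
\]
This proves (ii).

Next, $n\le s^{2r}$, and
\begin{equation}\label{logp}
\log(2p)\le3krmt\le3rQ^{2a_1}\log_2s.
\end{equation}
The hypothesis on $s$ gives $Q\le s^{1/a}$ and $s\ge2^a$. Hence (i) holds once $a$ is large in terms of $\eta$.

For (iii), the first inequality in \eqref{logp} gives $(M+1)^{1/q}\le(2p)^{Q/q}\le e^t$. Lemma~\ref{basic}(iii), Lemma~\ref{block} and \eqref{choicek} now yield
\[
\omega_q(z)^2(M+1)^{4/q}\le\Big[8e^6\big(12Qkr(k+1)\big)^r\gamma_r^{-k}\Big]^t\le2^{-kt(\xi-\eta/2)}.
\]
Also $\Gamma^2\le2(d+2)+32\log M\le38\,d\,s^{\eta/4}$. Therefore
\[
\Lambda^2\ge\frac1{38\,d\,s^{\eta/4}}\Big(\frac s{2Q^{a_1}}\Big)^{\xi-\eta/2}\ge\frac{2000\,s^{\xi-\eta}}d
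\]
when $a$ is large. For $d\le s$, the right side is at least $s^{1/3}$. After a final increase of $a$, this is at least $10^6s^{\eta/4}\ge10^6\log M$.
\end{proof}

\section{Finite-Sample Lower Bound Analysis}\label{bounds}

\subsection{Prediction Error under a Fixed Design}

Theorem~\ref{general} and Proposition~\ref{design} together give the main result.

\begin{theorem}[Prediction error lower bound]\label{main}
For every $\eta\in(0,1/10]$ there is $a=a(\eta)$ such that the following holds for all integers $Q\ge2$ and $s\ge Q^a$. There are a design $X\in\R^{n\times p}$ with columns of norm $\sqrt n$ and
\[
n\le s^a,\qquad p\le s^{Q^a},\qquad \log p\le s^{\eta/4},
\]
and a random set $S\subseteq[p]$ with $|S|\le s$, which have the following property.

Let $\sigma>0$ and $b\ge2\sigma n$. Let $y$ follow \eqref{model} with $\beta^0=b\mathbf 1_S$ and with $\epsilon$ independent of $S$. Let $F$ be any nonrandom penalty of size $(p^Q,d)$, where $1\le d\le s$. Then every random point $\widehat w=(\widehat\beta,\widehat\alpha)$, possibly depending on both $y$ and $\beta^0$, satisfies
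\[
\PP\Big(\widehat w\text{ is an $F$-fit of }y\ \text{ and }\ \frac1n\|X(\widehat\beta-\beta^0)\|_2^2\le\frac{\sigma^2s^{\log_2e-\eta}}{dn}\Big)\le\frac2{p^Q}.
\]
\end{theorem}

\begin{proof}
Take $X$, $S$ and $q$ from Proposition~\ref{design}, and let $M=p^Q$. Then $X\beta^0=\sigma Rz$ with $R=bR_0/\sigma\ge3n$. Part (iii) of the proposition gives $\Lambda\ge100\sqrt{\log M}$ and $s^{\xi-\eta}/d\le(\Lambda/25)^2$. The claim follows from Theorem~\ref{general}.
\end{proof}

On this design, best subset selection has prediction error $O(\sigma^2s^{1+\eta/4}/n)$. Thus the gap is a positive power of $s$ as long as $d\le s^{0.44-2\eta}$. For fixed $Q$ it is also a positive power of $p$. One may instead take $Q=\lfloor s^{1/a}\rfloor$. This gives a single sequence of designs on which the bound eventually holds for every polynomial number of terms.

The theorem also applies when several tuning parameters are chosen from a grid.

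\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $F_1,\dots,F_J$ be nonrandom penalties of size $(p^Q,d)$. Suppose that $\widehat w$ minimizes $\|y-X\beta\|_2/\sqrt n+\lambda F_j(w)$ with finite value, where $j\in[J]$ and $\lambda>0$ are chosen in any measurable way from $y$ and $\beta^0$. Then \eqref{headline} holds with probability at least $1-2Jp^{-Q}$. In particular, it holds with $d=1$ for the SRCL \eqref{srcl}, with arbitrary $\lambda$ and with $\rho$ selected from any fixed list of $J$ values.
\end{corollary}

\begin{proof}
The minimizer is an $F_j$-fit for the selected $j$. Apply Theorem~\ref{main} to each $F_j$ and take a union bound. The SRCL penalty has at most $p^2\le p^Q$ scalar terms.
\end{proof}

\subsection{Sample Size under a Gaussian Design}

We turn to the setting of \cite{KKMR21,KKMR22,KKMR23}, where the covariance is known and may be used to build the penalty. Keep $X$ and $\beta^0$ from Theorem~\ref{main}. Let $\Sigma=X^\top X/n$, which is singular and has unit diagonal. Draw $x_1,\dots,x_N$ independently from $N(0,\Sigma)$, independently of $\beta^0$, and consider the noiseless program
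\begin{equation}\label{bp}
\min_w F(w)\quad\text{subject to}\quad x_i^\top\beta=x_i^\top\beta^0,\quad i\in[N].
\end{equation}
We say that \eqref{bp} \emph{succeeds} if it attains a finite minimum and every minimizer satisfies $\Sigma\beta=\Sigma\beta^0$. This means that every minimizer predicts new responses exactly.

For comparison, if $N\ge s+1$, then almost surely every $s$-sparse interpolant satisfies $\Sigma\beta=\Sigma\beta^0$. Indeed, for each possible support, $X(\beta-\beta^0)$ lies in a subspace of dimension at most $s+1$. A Gaussian matrix with $N$ rows is almost surely injective on each of these finitely many subspaces.

We use one consequence of the approximate kinematic formula \cite[Theorems 6.1 and 7.1]{ALMT}. Let $C\subseteq\R^n$ be a closed convex cone with polar $C^\circ$, and let $\delta(C)=\E\operatorname{dist}(g,C^\circ)^2$, where $g\sim N(0,I_n)$. If $L$ is a uniformly random subspace of codimension $N\le\delta(C)/2$, then
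\begin{equation}\label{kinematic}
\PP(C\cap L=\{0\})\le4e^{-\delta(C)/48}.
\end{equation}

\begin{theorem}[Sample size lower bound]\label{gauss}
In the setting of Theorem~\ref{main}, let $F$ be a nonrandom penalty of size $(p^Q,d)$ with $1\le d\le s$. If $N\le s^{\log_2e-\eta}/d$, then \eqref{bp} succeeds with probability at most $2p^{-Q}$.
\end{theorem}

\begin{proof}
Let $M=p^Q$. Write $X\beta^0=R_1z$ with $R_1=bR_0$, and write $x_i=X^\top g_i/\sqrt n$ with independent standard Gaussian vectors $g_i$. Let $L$ be the orthogonal complement of $g_1,\dots,g_N$. The constraints of \eqref{bp} say that $X\beta/R_1-z\in L$.

Let $T$ be the set of support points $z$ for which
\[
\tau(z):=\min\{F(w):X\beta=R_1z\}
\]
is finite and attained. Success implies that $z\in T$ and that $\tau(z)$ is the optimal value of \eqref{bp}. We may therefore assume that $\PP(z\in T)\ge1/M$. Let $\tau$ be the least number such that $\PP(z\in T,\ \tau(z)\le\tau)\ge1/M$. Then
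\begin{equation}\label{lowlevel}
\PP(z\in T,\ \tau(z)<\tau)<1/M,
\end{equation}
and Proposition~\ref{wide} applies to $K=\{X\beta/R_1:F(w)\le\tau\}$.

Fix $z_0\in T$ with $\tau(z_0)\ge\tau$, and consider the convex cone
\[
C:=\{\mu(x-z_0):\mu\ge0,\ x\in K\}.
\]
Every $c\in C^\circ$ satisfies
\[
\sup_{x\in K}\ip cx\le\ip c{z_0}\le\ip g{z_0}+\|c-g\|_2.
\]
If $g$ satisfies \eqref{widthbound} and $\ip g{z_0}\le\Lambda/25$, it follows that $\operatorname{dist}(g,C^\circ)>\Lambda/25$. This happens with probability at least $1-(M+4)M^{-8}>0.9$. Hence $\delta(\overline C)>\Lambda^2/1000$.

Now $\operatorname{dist}(g,C^\circ)$ is the supremum of $\ip gx$ over $x\in C$ with $\|x\|_2\le1$. By monotone convergence, $C$ contains a finitely generated, and hence closed, cone $C'$ with $\delta(C')\ge\Lambda^2/1000$. Proposition~\ref{design}(iii) gives $N\le\delta(C')/2$ and $4e^{-\delta(C')/48}\le1/M$. By \eqref{kinematic}, $L$ contains a nonzero element of $C$ with probability at least $1-1/M$.

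In that case, when $z=z_0$, the program \eqref{bp} has a feasible point with $X\beta\ne X\beta^0$ and $F(w)\le\tau\le\tau(z_0)$. It therefore does not succeed. Averaging over $z_0$ and adding \eqref{lowlevel} completes the proof.
\end{proof}

\section{Conclusion}\label{conclusion}

The need for a design condition in the fast rate of the square-root clustered Lasso is shared by every convex penalty with polynomially many terms of bounded dimension. On suitable designs, and for strong signals with only two coefficient values, all such penalties have prediction error at least of order $\sigma^2s^{1.44}/n$. Best subset selection attains $\sigma^2s\log p/n$ on the same designs. Adapting the penalty to the design, adding auxiliary variables and choosing the multiplier by an oracle do not close this gap.

The result has three limits. First, it is a worst-case statement: the designs are highly correlated, and the constants are far too large for simulation. Second, it does not cover large semidefinite constraints, weights computed freely from the response, or post-processing of the fit. Third, we do not know whether the exponent $\log_2e$ is optimal. In particular, it remains open whether every design has a penalty of polynomial size with prediction error $\sigma^2s^{O(1)}\log p/n$.

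\end{document}
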